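# The Uniqueness Theorem for Single-Linkage in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Bosagh Zadeh and Ben-David [ZB09] proved that Single-Linkage is the only partitioning function that is Consistent, $k$-Rich, MST-Coherent and Order-Consistent. Their proof applies these properties to arbitrary distance functions. We ask whether the theorem survives when the properties are imposed only on data in $\mathbb R^D$, for a fixed $D$. The answer depends on the number of clusters. For $k\ge3$ the theorem holds in every dimension $D\ge2$. For $k=2$ it is false in every dimension: we construct a second function that has all four properties and differs from Single-Linkage on an open set of inputs. One extra dimension restores uniqueness. The construction rests on minimum spanning trees whose edge ranking alone prescribes the shape of the data.

## 1 Introduction

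A characterization of a clustering method tells a user that certain requirements leave only one choice. The requirements are usually imposed on all conceivable inputs. However, a user who measures $D$ features of each object will only meet points of $\mathbb R^D$, and has no reason to care what a function does elsewhere.

This matters for the characterization of Single-Linkage (SL) in [ZB09]. Its proof changes distances one at a time, which is impossible in $\mathbb R^D$, where $\binom n2$ distances depend on only $nD$ coordinates. We determine how far the theorem can be strengthened in this direction.

- **Three or more clusters.** For every $D\ge2$ and $k\ge3$, the four properties, imposed only in $\mathbb R^D$, characterize SL (theorem 5).
- **Two clusters.** For every $D$ and all sufficiently large $n$, they do not (theorems 1 and 13). Imposed in $\mathbb R^{D+1}$, they do determine the function on $\mathbb R^D$ (theorem 3).

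Thus, to single out SL on $D$-dimensional data for all $n$ and $k$, it is necessary and sufficient to impose the properties in dimension $D+1$.

The paper is organized as follows. After fixing notation, we state the properties and prove the positive results in section 2. In section 3 we build the counterexample, which is the main result. Table 1 summarizes the outcome.

**More related work**

The framework and the Consistency axiom are due to Kleinberg [Kle03]. Bosagh Zadeh and Carlsson [ZC12] replace MST-Coherence and Order-Consistency by a single condition on spanning trees. Carlsson and Mémoli [CM10] characterize the hierarchical form of SL. These theorems assume their axioms on all similarity functions or on all finite metric spaces.

Kłopotek and Kłopotek [KK22] study Consistency in a fixed dimension. They observe that continuous consistency transformations can be trivial when clusters reach into each other's convex hulls. Lemma 6 is a relative of that observation. Our counterexample must also withstand discontinuous transformations, which always exist.

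Eades and Whitesides [EW96] and Bowen et al. [BDL+15] use crowding to make planar trees rigid or nearly rigid, and we borrow this idea. Those constructions rely on equal edge lengths. Ours has no ties, is given no lengths, and works in every dimension. Kleindessner and von Luxburg [KvL14] show that the order of *all* distances asymptotically determines a dense point set, whereas we may use only the order of $n-1$ tree edges. Our use of identity (2) below is the stress-energy argument of rigidity theory [Con82].

**Formal Preliminaries**

A *data set* consists of $n$ labelled points in $\mathbb R^D$ whose pairwise distances are positive and distinct. Excluding ties makes SL unambiguous. A *partitioning function* $F$ assigns a $k$-partitioning to each data set, using only its distances. We fix $n$ and $k$ and write $F(x)$.

The *ranked tree* of a data set is its minimum spanning tree (MST), together with the order of the tree's edges by length. Any other pair of points is longer than every edge on the tree path joining them. SL deletes the $k-1$ longest edges of the MST [GR69].

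The *gap* of a set $C$ is the maximum of $\operatorname{dist}(C',C'')$ over its splits into two nonempty parts, and is $0$ for a singleton. The *spacing* of a partitioning is the least distance between two clusters. By Kruskal's algorithm, a $k$-partitioning $\Gamma$ satisfies

$$\Gamma=\mathrm{SL}(x)\iff\text{every cluster of }\Gamma\text{ has gap less than the spacing of }\Gamma.\tag{1}$$

A pair of points is *inner* if it lies in one cluster of $\Gamma$, and *outer* otherwise. A *$\Gamma$-transformation* lengthens no inner pair and shortens no outer pair. A *slab* is the open region between two parallel hyperplanes. It *splits* $C$ if $C$ has points on both sides of it and none inside. We write $B(o,r)$ for a closed ball and $e_1,\dots,e_D$ for the standard basis.

## 2 Uniqueness Theorem

Here are the properties of [ZB09], with $x$ and $x'$ ranging only over data sets in $\mathbb R^D$.

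ORDER-CONSISTENCY. *If $x$ and $x'$ order the pairs of points identically, then $F(x)=F(x')$.*

$k$-RICHNESS. *Every $k$-partitioning equals $F(x)$ for some $x$.*

CONSISTENCY. *If $x'$ is an $F(x)$-transformation of $x$, then $F(x')=F(x)$.*

MST-COHERENCE. *If $x$ and $x'$ have the same MST with the same edge lengths, then $F(x)=F(x')$.*

SL has all four properties [ZB09]; for richness in $\mathbb R^D$, use $k$ tight groups placed far apart. So only uniqueness is in question.

| Properties imposed on | Conclusion $F=\mathrm{SL}$ on | $k=2$ | $k\ge3$ |
|---|---|:---:|:---:|
| all distance functions [ZB09] | all distance functions | ✓ | ✓ |
| $\mathbb R^{D+1}$, $D\ge1$ | $\mathbb R^D$ | ✓ | ✓ |
| $\mathbb R^D$, $D\ge2$ | $\mathbb R^D$ | × | ✓ |
| $\mathbb R$ | $\mathbb R$ | × | × |

**Table 1:** Validity of the uniqueness theorem. A ✓ holds for all $n$. A × means failure for all sufficiently large $n$.

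The line is degenerate, and we dispose of it first.

**Theorem 1.** *For $D=1$ and $2\le k\le n-2$, the four properties do not characterize SL.*

*Proof.* On the line the weighted MST determines all distances, so MST-Coherence is automatic. Let $F$ minimize $\sum 2^{\operatorname{rank}(e)}$ over the inner pairs $e$, ranked by increasing length. This is a tie-broken form of minimum-diameter clustering, and it is Order-Consistent.

A partitioning $\Gamma$ beats a rival exactly when the longest pair on which they disagree is outer for $\Gamma$. This persists under $\Gamma$-transformations, and it holds against every rival when the clusters of $\Gamma$ are tight and far apart. So $F$ is Consistent and $k$-Rich.

Take points close to $1,\dots,n$ with increasing consecutive distances. SL returns a cluster of $n-k+1$ consecutive points. Since $k(n-k)\ge n$, some $k$-partitioning has smaller maximum diameter, so $F\ne\mathrm{SL}$. □

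For the rest of this section, $D\ge2$ and $F$ has the four properties.

**Motions that preserve the ranked tree**

For a ranked tree $T$, let $\mathcal R(T)$ be the set of configurations in which the edges of $T$ have positive lengths, strictly increasing in the given order, and every other pair is strictly longer than each edge on its tree path. Other ties are allowed. This set is open.

**Lemma 2.** *$F$ is constant on the data sets in each connected component of $\mathcal R(T)$.*

*Proof.* Up to translation, a configuration is given by the lengths $\ell=(\ell_e)$ and the unit directions $u=(u_e)$ of the tree edges. Data sets are dense, so it suffices to prove constancy on the data sets in a product neighbourhood $I\times J\subset\mathcal R(T)$, where $I$ is a box.

Fix $\ell\in I$. The squared length of a pair is $|\sum\pm\ell_eu_e|^2$, summed over its tree path. Distinct pairs give distinct analytic functions of $u$: either these are distinct constants, or they contain different sets of terms $\langle u_e,u_f\rangle$. As $D\ge2$, the product of spheres is connected, so some $u\in J$ yields a data set.

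By MST-Coherence, the value of $F$ at such a data set depends only on $\ell$. By Order-Consistency, it is a locally constant function of $\ell$. Hence it is constant on $I$. □

**Theorem 3.** *$F(x)=\mathrm{SL}(x)$ if $x$ is collinear, or if $k=2$ and $x$ lies in a hyperplane.*

*Proof.* Let $\Gamma=\mathrm{SL}(x)$. In the first case, lengthen each of the $k-1$ intervals between clusters by $t$. In the second, translate one cluster by $t$ perpendicularly to the hyperplane. Either motion $x^t$ stays in one set $\mathcal R(T)$, fixes the inner distances, and sends the outer distances to infinity. For all but finitely many $t$ it gives a data set.

By $k$-Richness, $F(y)=\Gamma$ for some $y$. By Order-Consistency we may enlarge $y$ until all its distances exceed those of $x$. For large $t$, $x^t$ is then a $\Gamma$-transformation of $y$. Consistency and lemma 2 give $F(x)=F(x^t)=\Gamma$. □

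**Three or more clusters**

**Lemma 4.** *Let $a\in A$ and $b\in B$ lie in different clusters of $\Gamma=F(x)$. Then*

*(i) every cluster other than $A$ and $B$ has gap at most $|a-b|$;*

*(ii) no cluster is split by a slab wider than $|a-b|$.*

*Proof.* Take $a$ as the origin. We first describe an operation called *folding*. Let $\Lambda$ be the ray spanned by $e_1$, or the quadrant spanned by $e_1,e_2$. Let $\varphi:\mathbb R^D\to\Lambda$ preserve norms and increase no angle, so that $\langle\varphi(v),\varphi(w)\rangle\ge\langle v,w\rangle$. Send $v\in A$ to $\varphi(v)$ and $w\in B$ to $-\varphi(-w)$. Inner distances do not grow, and $|\varphi(v)+\varphi(-w)|\ge|v-w|$. Replace the other clusters by contracted copies in $-\Lambda$, far from each other and from $A\cup B$.

To remove ties, scale by $1-\epsilon$ and then shift all points outside $A$ away from $A$ by a suitable multiple of $\epsilon$. Every inequality of a $\Gamma$-transformation is now strict, so we may perturb within $\Lambda$ and $-\Lambda$, keeping $a=0$. This gives data sets arbitrarily close to the folded configuration on which $F$ returns $\Gamma$.

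For (i), suppose a third cluster $C$ has gap $t>|a-b|$. Fold with $\varphi(v)=|v|e_1$, contracting $C$ to two points of the axis at distance $t$. The result is collinear and has a gap larger than its spacing. This contradicts theorem 3 and (1).

For (ii), by (i) and symmetry we may suppose that the slab splits $A$. Write it as $h<\langle v,u\rangle<h+t$, with $|u|=1$, $h\ge0$ and $t>|a-b|$.

1. Fold with $\varphi(v)=\sqrt{|v|^2-\beta^2}\,e_1+\beta e_2$, where $\beta=\max(\langle v,u\rangle,0)$. We obtain a data set $x^0$ with $F(x^0)=\Gamma$, in which $0\in A\subset\Lambda$ and the set $O$ of other points lies in $-\Lambda$. Moreover $A=A^-\cup A^+$, with $0\in A^-$, and second coordinates in $A^+$ exceed those in $A^-$ by at least $t$. Here $t$ has been decreased slightly, but still exceeds $|a-b|$.

2. For $0\le\lambda<1$, form $x^\lambda$ by sending $v\in A^-$ to $(1-\lambda)v$ and $v\in A^+$ to $(1-\lambda)v+\lambda te_2$. All distances within $A$ are nonincreasing in $\lambda$, and $A$ stays in $\Lambda$. Only finitely many $\lambda$ give ties. Between these values, $F(x^\lambda)$ is constant by Order-Consistency.

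3. If $v\in A\setminus\{0\}$ and $w\in O$, then $|v-w|^2\ge|v|^2+|w|^2$. So $vw$ is the strictly longest side of the triangle $0vw$. Hence the ranked tree is determined by the order of the pairs lying within $A$ or within $O\cup\{0\}$. Call these pairs *relevant*.

4. Let $\lambda$ give a tie, and suppose $F(x^{\lambda-\delta})=\Gamma$ for small $\delta>0$. Let $y^\tau$ be $x^{\lambda+\delta}$ with $O$ shifted by $-\tau(e_1+e_2)$. The shift increases every distance between $A$ and $O$ by at least $\tau$. So for a suitable generic $\tau_0=O(\delta)$, the data set $y^{\tau_0}$ is a $\Gamma$-transformation of $x^{\lambda-\delta}$, and $F(y^{\tau_0})=\Gamma$.

5. The strict order of the relevant pairs in $y^\tau$ is constant for $0\le\tau\le\tau_0$. Indeed, pairs within $A$ do not change, and two pairs that are not tied in $x^\lambda$ keep their order when $\delta$ is small. There are no ties within $O\cup\{0\}$. If a pair in $A$ is tied in $x^\lambda$ with a pair in $O\cup\{0\}$, then the first is strictly shorter in $x^{\lambda+\delta}$, and the shift does not shorten the second. By lemma 2, $F(x^{\lambda+\delta})=\Gamma$.

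6. Thus $F(x^\lambda)=\Gamma$ for $\lambda$ close to $1$. There $A$ is concentrated near $0$ and $te_2$. Folding with $\varphi(v)=|v|e_1$ gives the same contradiction as in (i). □

**Theorem 5.** *For $D\ge2$ and $k\ge3$, Single-Linkage is the only Consistent, $k$-Rich, MST-Coherent, Order-Consistent partitioning function on $\mathbb R^D$.*

*Proof.* Call two clusters of $F(x)$ a *bad pair* if one of them has gap larger than the distance between them. If $F(x)\ne\mathrm{SL}(x)$, then by (1) and lemma 4(i) the two closest clusters form a bad pair.

Let $A,B$ be any bad pair of $\Gamma=F(x)$, and let $W=A\cup B$, so $|W|\ge3$. Let $p\in W$ have the largest first coordinate, and name the clusters so that $p\in A$. Let $\ell_1>\ell_2$ be the two largest edge lengths in the MST of $W$, and fix $t\in(\ell_2,\ell_1)$.

We use a third cluster $C$ as a probe. For small $\eta$, form a data set $y$ by keeping $W$ and putting $C$ within $\eta$ of $p+te_1$. Put each of the remaining $k-3$ clusters in its own ball of radius $\eta$, at distance at least $1/\eta$ from everything else. Call the $k-2$ relocated clusters *blobs*, and let $s$ be the spacing of $F(y)$.

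1. A cluster of diameter $\Delta>0$ is split by a slab of width at least $\Delta/n$. By lemma 4(ii), every cluster of $F(y)$ therefore has diameter at most $ns$.

2. The blobs and the points of $W$ are at least $k+1$ objects, whose mutual distances are bounded below independently of $\eta$. Some cluster meets two of them. So $s$ is bounded below, and no blob is divided.

3. It follows that at least three clusters lie inside $W\cup C$, so $s$ is also bounded above. By step 1, each distant blob is a cluster.

4. If $C$ were not a cluster, $W$ would meet three clusters. Two edges of its MST would be outer, giving $s\le\ell_2$. But the cluster containing $C$ would be split by a slab of width $t-\eta>\ell_2$, contrary to lemma 4(ii). So every blob is a cluster.

5. Shrinking the blobs and moving them far away gives a data set that is both an $F(y)$-transformation of $y$ and a $\Gamma$-transformation of $x$. Hence $F(y)=\Gamma$.

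6. Lemma 4(i), applied to $y$, gives $\operatorname{gap}(B)\le t+\eta<\ell_1$. Since the pair is bad, $\{A,B\}$ is not the split of $W$ at its longest MST edge. So $A$ or $B$ meets both sides of that split, and has gap at least $\ell_1$. Therefore $\operatorname{gap}(A)\ge\ell_1\ge\operatorname{dist}(A,B)$.

We have shown that in any bad pair, the cluster containing the point with the largest first coordinate has gap at least the distance between the two clusters. Now $A,C$ is a bad pair of $F(y)$, because $\operatorname{dist}(A,C)\le t+\eta<\operatorname{gap}(A)$. Its largest first coordinate is attained in $C$. Hence $2\eta\ge\operatorname{gap}(C)\ge t-\eta$, which is false for small $\eta$. □

## 3 Building a second clustering function

Let $k=2$ and $D\ge2$. There is now no third cluster to serve as a probe. We will find a ranked tree on which a function may cut the *second* longest edge. We first describe a shape on which that choice does not conflict with Consistency, and then a ranked tree that forces the shape.

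We use the following identity, valid whenever $\sum_i\gamma_i=0$:

$$\Big|\sum_i\gamma_ix_i\Big|^2=-\sum_{i<j}\gamma_i\gamma_j|x_i-x_j|^2.\tag{2}$$

**Lemma 6.** *Let $x'$ be a $\{P,P'\}$-transformation of $x$. If, in $x'$, a point of $P'$ is interior to the convex hull of $P$, then $x$ and $x'$ have the same distances.*

*Proof.* In $x'$, some strictly positive convex combination of $P'$ is interior to the hull of $P$, and so equals a strictly positive convex combination of $P$. This gives coefficients $\gamma_i$, positive on $P$ and negative on $P'$, for which (2) vanishes at $x'$. Each term on the right of (2) is no larger at $x$ than at $x'$, while the sum at $x$ is nonnegative. So every term is unchanged. □

**The shape**

Use polar coordinates $(r,\theta)$ in the plane of $e_1,e_2$. For a large integer $J$, put

$$r_j=10(J-j),\qquad \alpha_j=\arcsin\frac1{2r_j},\qquad\theta_1=0,\qquad\theta_{j+1}=\theta_j+\frac{\alpha_j}2.$$

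Let $m$ be the first index with $\theta_m\ge4\pi/3$. Since the harmonic series diverges, we can fix $J$ so that $m$ exists and $r_m\ge1000D$. Put $p_0=(r_0,0)$, and for $1\le j\le m$ put $p_j=(r_j,\theta_j-\alpha_j)$ and $q_j=(r_j,\theta_j+\alpha_j)$. For $3\le i\le D$ put $c_i=10i\,e_2$. The *rods* are the pairs $\{p_j,q_j\}$ and $\{c_i-e_i/2,\ c_i+e_i/2\}$. Each has length $1$.

Put $a=-19e_2$ and $b=-20e_2$. Define a thin box with vertex $b$, and a cup around its end:

$$Q=\{v:-r_1\le v_2\le-20,\ \ 0\le v_i\le2^{-i}\text{ for }i\ne2\},$$
$$M=\{v:\operatorname{dist}(v,Q)=1,\ v_2\ge-25\}.$$

Let $K_1$ be the union of:

- the *spine*, which is the segment from $0$ to $(r_0,-\pi/4)$;
- the circular arcs about $0$ running clockwise from $p_0,\dots,p_m$ to the spine;
- the ball $B(e_1,1)$, the segment $[0,a]$ and the cup $M$;
- for each $i\ge3$, the polygonal path through $c_i-e_i/2,\ c_i-5e_i,\ -5e_i,\ 0$.

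Let $K_2$ be the union of:

- $Q$, and the arcs about $0$ running counterclockwise from $q_1,\dots,q_m$ to $\theta=3\pi/2$;
- for each $i\ge3$, the path through $c_i+e_i/2,\ c_i+5e_i,\ 5e_i-100e_2,\ -100e_2$.

Both sets are compact and connected. They come within distance $2$ of each other only near the rods and the cup, and $\operatorname{dist}(K_1,K_2)=1$. The ball $B(-e_1,3)$ misses $K_2$, and meets $K_1$ only in $\{v_1\ge0\}$. So $0$ is the unique point of $K_1\cup K_2$ nearest to $-e_1$.

The cup holds the two sets in position relative to each other.

**Lemma 7.** *(i) If $0$ is a nearest point of $K_1$ to $v$, then $v=-\ell e_1$ with $\ell\ge0$.*

*(ii) If $a$ is a nearest point of $K_1$ to $v$, then $v\in[a,b]$.*

*(iii) An isometry $g$ with $g(b)=b$ and $\operatorname{dist}(K_1,g(K_2))\ge1$ is the identity.*

*Proof.* Part (i) holds because $0$ is on the boundary of $B(e_1,1)\subset K_1$.

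For (ii), $M$ is a $C^1$ hypersurface with normal $e_2$ at $a$, and $[0,a]\subset K_1$. So $v=a-\ell e_2$ with $\ell\ge0$. Since $b-e_1\in M$, we have $\ell^2\le(\ell-1)^2+1$, that is, $\ell\le1$.

For (iii), any $v\in B(b,3)$ with $0<\operatorname{dist}(v,Q)<1$ is at distance less than $1$ from $M$, as one sees by moving directly away from the convex set $Q$. So the convex set $g(Q)\cap B(b,3)$, which contains $b$, lies in $Q$. Then $g$ maps the orthant of $Q$ at $b$ into itself, and therefore permutes its edge directions. No edge is sent to a shorter one, and the edge lengths are distinct. So the permutation is trivial. □

The rods prevent the shape from being folded away from $-e_1$.

**Lemma 8.** *Let $f:K_1\cup K_2\to\mathbb R^D$ be $1$-Lipschitz, with $\operatorname{dist}(f(K_1),f(K_2))\ge1$. Suppose that $|f(0)-z'|\le1$, and that $|f(v)-z'|\ge|v+e_1|$ for all $v$. Then $z'$ is interior to the convex hull of the image of $f$.*

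*Proof.* We have

$$r_0+1\le|f(p_0)-z'|\le|f(p_0)-f(0)|+|f(0)-z'|\le r_0+1.$$

So $z',f(0),f(p_0)$ are collinear, with the same distances as $-e_1,0,p_0$. In particular, $f$ is isometric on $E=\{0,p_0\}$.

Suppose that $f$ is isometric on a finite set $E$, and that the midpoint of a rod $\{p,q\}$ lies in the relative interior of $\operatorname{conv}E$. Then (2) vanishes for suitable coefficients, equal to $\frac12$ at $p,q$ and negative on $E$. The map $f$ preserves $|p-q|$, because the rod joins $K_1$ to $K_2$. It preserves distances within $E$, and increases no distance from $\{p,q\}$ to $E$. As (2) remains nonnegative after applying $f$, none of these distances decreases. So $f$ is isometric on $E\cup\{p,q\}$.

Add the rods in order. The first has its midpoint inside $[0,p_0]$. The midpoint of $p_{j+1}q_{j+1}$ is inside the triangle $0p_jq_j$. Every direction in the plane is within $\pi/3+0.01$ of the direction of some $q_j$, so after $m$ steps the hull contains the planar disk of radius $100D$ about $0$. The remaining rods cross this disk perpendicularly at the points $c_i$, and each keeps the open disk in the relative interior of the hull.

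In the end, $-e_1$ is interior to $\operatorname{conv}E$ in $\mathbb R^D$. The isometry extending $f|_E$ sends $-e_1$ to $z'$. □

Call a data set $X$ an *$\epsilon$-model* if deleting its two longest MST edges leaves three parts $X_1,X_2,\{z\}$ such that:

- (M1) the longest edge joins $X_1$ to $X_2$, the second longest joins $z$ to $X_1$, both lengths are within $\epsilon$ of $1$, and $|z+e_1|\le\epsilon$;
- (M2) every point of $K_i$ is within $\epsilon$ of $X_i$, for $i=1,2$;
- (M3) every point of $X_1\cup X_2$ in $B(-e_1,2)$ is within $\epsilon$ of $K_1$.

Thus $\mathrm{SL}(X)=\{X_1\cup\{z\},X_2\}$. Write $\Gamma^*=\{\{z\},X_1\cup X_2\}$ for the result of cutting the second longest edge.

**Lemma 9.** *For sufficiently small $\epsilon$, every $\epsilon$-model $X$ satisfies the following.*

*(i) Some point of $X_2$ is interior to $\operatorname{conv}X_1$.*

*(ii) Every $\Gamma^*$-transformation $X'$ of $X$ in $\mathbb R^D$ either has $\mathrm{SL}(X')=\Gamma^*$ or has the same distances as $X$.*

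*Proof.* Part (i) follows from (M2), since $b$ is interior to $\operatorname{conv}M$.

For (ii), let $L>s$ be the two largest MST lengths of $X$, and suppose $\mathrm{SL}(X')\ne\Gamma^*$. In $X'$, each $X_i'$ is still connected by edges shorter than $s$, and the spacing of $\Gamma^*$ is at least $s$. So the gap that violates (1) lies between $X_1'$ and $X_2'$:

$$s\le\operatorname{dist}(z',X_1'\cup X_2')\le\operatorname{dist}(X_1',X_2')\le L.\tag{3}$$

Suppose (ii) fails along a sequence with $\epsilon\to0$, and translate so that $z'$ is the same point throughout. By (3), the point nearest to $z'$ in $X'$ was within $L$ of $z$ in $X$. By (M1) and (M3), its position in $X$ tends to $0$.

Kirszbraun's theorem says that a $1$-Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^D$ has a $1$-Lipschitz extension to all of $\mathbb R^D$. Extend the maps $X_1\cup X_2\to X_1'\cup X_2'$ in this way. The extensions are bounded at $0$, so a subsequence converges locally uniformly to a map $f$.

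By (M1), (M2) and (3), and because distances to $z$ have not decreased, $f$ satisfies the hypotheses of lemma 8. So $z'$ is eventually interior to $\operatorname{conv}(X_1'\cup X_2')$. By lemma 6, $X'$ then has the same distances as $X$, a contradiction. □

**Frames**

It remains to force the shape. A path of short tree edges bounds a distance from above, like a string. Many points joined by longer edges must stay apart, and so occupy volume. We first study an idealized version of these two constraints.

A *frame* consists of a finite tree and finitely many *bags*. The *nodes* of the tree are placed in $\mathbb R^D$, and its edges are segments called *strings*. The bags are disjoint open sets with boundaries of measure zero. Each bag is assigned a ball that contains it and is centred at a node, and the bags fill the union of these balls up to measure zero. When $D=2$ we also require that each bag is the interior of its ball, that the strings form a plane tree, and that a string meets a ball only if it ends at its centre.

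The *support* of a frame is the union of its strings and balls. Its *mesh* is the largest length of a string or radius of a ball. A *placement* of one or several frames moves the nodes, carrying the balls along, so that:

- (P1) no string gets longer;
- (P2) for every family of bags, the union of their moved balls has volume at least the total volume of those bags.

In particular, two bags that are whole balls cannot come to overlap. A *$\delta$-placement* satisfies (P1) and (P2) up to an additive error $\delta$. A frame is *rigid* if every placement moves its nodes by an isometry.

**Lemma 10.** *For every compact connected $K\subset\mathbb R^D$ and $\delta>0$, there is a frame of mesh at most $\delta$, whose node set is within Hausdorff distance $\delta$ of $K$, and all of whose placements are within $\delta$ of an isometry.*

*Proof.* Choose a smooth simple arc within Hausdorff distance $\delta/2$ of $K$. Along it choose points $o_0,o_1,\dots$ with consecutive distances $r$. We take $r\ll\delta$ so small that nearby points $o_j$ are almost collinear.

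*The case $D\ge3$.* Three operations preserve rigidity.

- *Subdivide* a string by a new node.
- *Fill* a ball centred at a node, by adding as a bag the part of its interior outside the existing balls.
- *Pin.* Let $B(o,\rho)$ be a ball of the frame, and let $c\ne o$ be a node in its interior. Suppose the ray from $o$ through $c$ leaves this ball at a point lying in no other ball. For small $\rho'$, add the node $q$ on the ray with $|q-o|=\rho+\rho'$, the string $cq$, and the interior of $B(q,\rho')$ as a bag.

For the last operation, consider a placement that fixes the old nodes. It has $|q'-o|\ge\rho+\rho'$ and $|q'-c|\le\rho+\rho'-|c-o|$, which forces $q'=q$.

Start with a regular simplex of unit vectors $v_0,\dots,v_D$. Join each $v_i$ to $0$ by a string, and centre equal, mutually tangent balls at the $v_i$. This frame is rigid: if the central node stays at $0$, then

$$\sum_{i<j}|v_i'-v_j'|^2\le(D+1)\sum_i|v_i'|^2\le(D+1)^2=\sum_{i<j}|v_i-v_j|^2,$$

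and no term on the left is smaller than its counterpart on the right.

Given nodes $o\ne c$, any point beyond $c$ on the ray from $o$ through $c$ can be made a node: fill a huge ball about $o$, pin, and subdivide. So every point of each line $\mathbb Rv_i$ can be made a node. For $w$ in the span of $v_1,\dots,v_{i-1}$ and $t\neq0$, the point $w+tv_i$ lies beyond $tv_i/2$ on the ray from $-w$. By induction on $i$, any finite set can be made to consist of nodes of a rigid frame.

We now prove the following claim by induction on $j$.

> For every finite set $Y\ni0$, there are arbitrarily small $\sigma>0$ for which some rigid frame has $o_0,\dots,o_{j-1}$ and $o_j+\sigma Y$ among its nodes, and has each string and ball inside $B(o_0,r)$ or inside one of the balls $B(o_i,2.1r)$, $i<j$.

For $j=0$, scale down the frame just constructed. To pass from $j$ to $j+1$, take a small $\sigma$ and apply the claim for $j$ to $\{0\}\cup(o_{j+1}-o_j+\sigma Y)$. This supplies a node close to $o_j$ on each ray from $o_j$ through a point of $o_{j+1}+\sigma Y$. Fill $B(o_j,2r)$. The rays leave this ball near $2o_{j+1}-o_j$, which is more than $2.5r$ from every $o_i$ with $i<j$, and outside $B(o_0,r)$. So we may pin along each ray, and then subdivide at $o_{j+1}+\sigma Y$. The claim for the last $j$ gives the required frame.

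*The case $D=2$.* Strings may not cross here, so we use another construction. A *wheel* consists of a unit disk and $N$ small disks tangent to it from outside, each tied to the centre by a string. The small disks remain tangent to the unit disk in every placement. If their radii are $\rho_i$, put $\tau_i=\sqrt{\rho_i/(1+\rho_i)}$. By the law of cosines, disks $i$ and $j$ must be at angular distance at least $2\arcsin(\tau_i\tau_j)$. For a cyclic order $\omega$, taken up to reversal, let $\Theta_\omega$ be the sum of these angles over its consecutive pairs.

Set $\tau_i=\kappa(1+\sigma\xi_i)$. Expand in $\sigma$, using that each disk has two neighbours:

$$\Theta_\omega=(\text{terms independent of }\omega)+c(\kappa)\,\sigma^2\sum_{ij\in\omega}\xi_i\xi_j+O(\sigma^3),\qquad c(\kappa)>0.$$

For generic $\xi$ and small $\sigma$, the minimizing $\omega$ is unique for all $\kappa^2$ near $\sin(\pi/N)$. By continuity, we can choose such a $\kappa$ for which the minimum is $2\pi$. The disks, which are nearly equal, then fit in this order with no slack, and fit in no other order. So there are rigid wheels for all large $N$.

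The disks $B(o_j,r/2)$ form a chain in which consecutive disks touch. In each, put a concentric rigid wheel whose central disk has radius $r/2-N^{-1/2}$. Tie consecutive wheels by a string between their small disks nearest to the contact point. On each side of this contact point add a *stopper*, which is a disk of radius $r/8$ tangent to $B(o_j,r/2)$ and $B(o_{j+1},r/2)$. Tie one stopper to the nearest small disk of wheel $j$, and the other to the nearest small disk of wheel $j+1$. For large $N$ these strings leave the wheels almost radially, so the planarity conditions hold.

Consider a limit of placements as $N\to\infty$. Wheel $j$ moves by an isometry $g_j$. The isometries $g_j$ and $g_{j+1}$ agree at the contact point, and the two disks do not overlap. So $g_j^{-1}g_{j+1}$ is the identity or the reflection in the line $o_jo_{j+1}$. Each stopper moves with its own wheel, by the argument used for pinning. The reflection would superpose the two stoppers, so all the $g_j$ agree. Hence a sufficiently large $N$ gives the required frame. □

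**From frames to ranked trees**

A set is *$\lambda$-separated* if its points are at least $\lambda$ apart. We use the existence of packing density [KT59]: there is $\Delta>0$, depending only on $D$, such that a largest $\lambda$-separated subset of a cube of side $h$ has $(\Delta+o(1))(h/\lambda)^D$ points as $h/\lambda\to\infty$.

**Lemma 11.** *Let $\Phi_1,\dots,\Phi_t$ be frames with disjoint supports, each having a bag. Let $Z$ be a finite set outside the supports, and let $\delta>0$. For every large $n$, there is an $n$-point data set $Y$ consisting of sets $Y_1,\dots,Y_t$ and a copy of $Z$ perturbed by less than $\delta$, as follows.*

*Each $Y_i$ is within Hausdorff distance $\delta$ of the support of $\Phi_i$, is connected by MST edges shorter than $\delta$, and contains a representative within $\delta$ of each node. Every data set $Y'$ in $\mathbb R^D$ with the ranked tree of $Y$ can be scaled so that:*

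*(i) its representatives form a $\delta$-placement of all the frames together;*

*(ii) each point of $Y_i$ is within $\operatorname{mesh}(\Phi_i)+\delta$ of a representative in $Y_i$, the same one in $Y$ and in $Y'$. The only exceptions are certain points of $Y_t$, each a tree neighbour of a non-exceptional point of $Y_t$.*

*Proof.* Fix $\delta'\ll\delta$.

1. *Boxes.* We replace each frame by an embedded polygonal tree and finitely many disjoint closed boxes of diameter at most $\delta'$, with these features. The boxes lie in the bags and cover all but $\delta'$ of their volume. The tree touches each box only at one corner. Nodes move by $O(\delta')$, and the tree stays within $O(\delta')$ of the support. Each string becomes a path that is longer by $O(\delta')$ at most. If a bag has ball $B(v,\rho)$, the tree reaches each of its boxes from $v$ within length $\rho+O(\delta')$.

   For $D\ge3$, draw segments from $v$ to a $\delta'$-dense finite subset of the bag, and perturb the tree to remove crossings. Take the cubes of a fine grid that lie in a bag and miss the tree, and shrink them slightly. Join each to a nearby segment end of its own bag, by a path of length $O(\delta')$ running between the boxes. Perturb again to remove crossings.

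   For $D=2$, add radii until each disk is cut into sectors of width at most $\delta'$. Fill most of each sector with thin rectangles perpendicular to one side, and join each rectangle to that side by a short segment.

2. *Beads.* Now let $\lambda\to0$. Put $\mu=\lambda-\lambda^2$ and $h=\mu\lceil\log(1/\lambda)\rceil$. In each box take the aligned grid of spacing $h$ based at its attaching corner. Extend the tree to each grid point by changing the coordinates in the order $1,\dots,D$. Place points, called *beads*, along the whole tree at spacing $\mu$, allowing one shorter step at the end of each segment from step 1. The beads at the nodes are the representatives.

   Only consecutive beads are closer than $\lambda$, apart from $O(1)$ beads near the vertices from step 1. So two beads at distance $\ell$ along the tree are joined in the MST of the beads by at most $\ell/\mu+O(1)$ edges, each of length at most $\mu$.

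3. *Grains.* Take the cubes of side $h-5\lambda$ that are centred at grid points and lie in the boxes. In each, choose a largest $\lambda$-separated set. Delete the $O(h/\lambda)$ points closer than $\lambda$ to a bead. Then add points until the set is maximal subject to being $\lambda$-separated and at least $\lambda$ from the beads. Call these points *grains*. A box of volume $V$ contains $(\Delta+o(1))V\lambda^{-D}$ grains.

   By maximality, the grains of a cube are connected to the beads by steps shorter than $2\lambda$. Different cubes are at least $5\lambda$ apart. So the MST joins each grain to a bead of its box through grains of its own cube, using $O(\log^D(1/\lambda))$ edges with lengths in $[\lambda,2\lambda)$.

4. *Hairs.* Choose one segment from step 1 in $\Phi_t$. At every tenth bead of its middle third, add a point at perpendicular distance $3\lambda$. These $\Omega(1/\lambda)$ points are the exceptional ones, and the MST edges joining them to their beads are the *hairs*. Add $Z$, and remove ties by a tiny perturbation. In the ranked tree, bead edges precede grain edges, and grain edges precede hairs.

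5. *The number of points.* There are $(c+o(1))\lambda^{-D}$ points, for a constant $c>0$. Given a large $n$, choose $\lambda$ so that their number lies between $n$ and $n+o(n)$. Remove the surplus by repeatedly deleting a grain that is a leaf in the MST of its $Y_i$. The estimates above are unaffected.

6. *Lengths in $Y'$.* Scale $Y'$ so that its longest bead edge has length $\lambda$. Two beads at distance $\ell$ along the original tree are then at most $\ell+o(1)$ apart. In particular, the roots of the hairs lie in a ball of some fixed radius $\rho$.

   If two hairs have lengths $\ell\le\ell'$, their tips are at least $\ell'$ apart. So their vectors differ by at least $\ell'-2\rho$, and when $\ell>10\rho$ the cosine of their angle is at most $\frac12+2\rho/\ell<0.7$. Hence only $O(1)$ hairs are longer than $10\rho$. The other $\Omega(1/\lambda)$ tips lie in a bounded ball, so two of them are within $O(\lambda^{1/D})$. Some hair is therefore that short, and so is every grain edge. By step 3, every grain is within $o(1)$ of a bead of its box. This proves (ii), and (P1) up to $\delta$.

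7. *Volumes in $Y'$.* The tree path between two grains contains an edge ranked above all bead edges. So the grains are $\lambda$-separated in $Y'$. Bags of total volume $V$ have at least $(\Delta-o(1))(V-O(\delta'))\lambda^{-D}$ grains. By step 6, these lie in the union of the moved balls, with radii enlarged by $O(\delta')$. Cover that union by cubes of side $\delta'$ and apply the packing bound in each. It follows that the union of the moved balls has volume at least $V-O(\delta')-o(1)$. This proves (P2) up to $\delta$. □

**Theorem 12.** *For every $D\ge2$ and $\epsilon>0$, and all large $n$, there is an $n$-point data set in $\mathbb R^D$ such that every data set in $\mathbb R^D$ with the same ranked tree is similar to an $\epsilon$-model.*

*Proof.* Let $\eta>0$ be small. We need one more device, to keep the two longest edges from becoming short. Take an integer $N\ge1/\eta$, and define $R>N$ by

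$$N(1-3\eta)=\frac{2R+2}{\sqrt3}-R.$$

The *gauge* consists of three balls of radius $R$, centred at the vertices of an equilateral triangle of side $2R+2$, and three chains of points. Each chain starts at the centroid and reaches the surface of one ball in $N$ steps of length $1-3\eta$. The last point, on the surface, is omitted.

Form $K_1^+$ from $K_1$ by adding $[a,a-\eta e_2]$ and extending the spine by $20R$. Place the gauge beyond the end of the spine, with one ball at distance $\frac12$ from that end, and with the centre of this ball and then the centroid on the line of the spine.

Apply lemma 10 to $K_1^+$ and $K_2$ with $\delta\ll\eta$, obtaining $\Phi_1$ and $\Phi_2$. Let $\Phi_3,\Phi_4,\Phi_5$ be the three balls, each a frame with one node and one bag. Let $Z$ consist of the chain points and $z=-(1-2\eta)e_1$. By compactness, there is $\delta'\ll\delta$ such that every $\delta'$-placement of $\Phi_1$ or $\Phi_2$ is within $2\delta$ of an isometry. Apply lemma 11 with parameter $\delta'$.

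In the resulting $Y$, the MST edges that do not lie within a single $Y_i$ are, in increasing order:

- an edge of length about $\frac12$ attaching the gauge;
- the chain edges, of length about $1-3\eta$;
- an edge of length about $1-2\eta$, from $z$ to a point of $Y_1$ within $\eta$ of $0$;
- an edge of length about $1-\eta$, from $Y_1$ to $Y_2$, with ends within $2\eta$ of $a$ and $b$.

Let $X_2=Y_2$, and let $X_1$ be $Y_1$ together with all points of the gauge.

Now let $\eta\to0$, and for each $\eta$ take any admissible $n$ and any data set with the ranked tree of $Y$. It suffices to show that these data sets are eventually similar to $\epsilon$-models. After the scaling of lemma 11, each of $Y_1$ and $Y_2$ has moved by an isometry, up to an error $O(\delta)$. We may take the first isometry to be the identity, and we call the second $g$. Let $L>s$ be the two largest MST lengths.

1. *$L\le1+o(1)$.* Let the longest edge be $uw$, with $u\in X_1$, so $u\to a$. The point $u$ is nearest in $X_1$ to $w$, and hence to every point of $[u,w]$. Take the point of this segment at distance $\min(L,2)$ from $u$. By lemma 7(ii), all its limits lie in $[a,b]$. In particular, all MST edges are eventually shorter than $2$.

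2. *$s\ge1-o(1)$.* Let $\ell<s$ be the length of the longest chain edge. By lemma 11(ii) and step 1, the representative of the centre of each gauge ball is within $N\ell+R+3$ of the central chain point. By (P2), these three representatives are at least $2R-1$ apart. So $N\ell+R+3\ge(2R-1)/\sqrt3$, which gives $\ell\ge1-8\eta$.

3. *Positions.* Thus $s,L\to1$. Lemma 7(i) gives $z\to-e_1$, and lemma 7(ii) gives $w\to b$. Since $\operatorname{dist}(X_1,X_2)=L$, every limit of the isometries $g$ satisfies the hypotheses of lemma 7(iii). So $g$ tends to the identity. This proves (M1) and (M2).

4. *Points near $-e_1$.* By lemma 11(ii) and step 1, the whole gauge stays within $10R$ of the end of the extended spine, and so far from $-e_1$. The other points of $X_1\cup X_2$ are within $o(1)$ of $K_1^+\cup K_2$. This proves (M3). □

We can now define the second function.

**Theorem 13.** *For every $D\ge2$ and all sufficiently large $n$, there is a Consistent, $2$-Rich, MST-Coherent, Order-Consistent partitioning function on $n$-point data sets in $\mathbb R^D$ that differs from Single-Linkage on a nonempty open set. It is also invariant under relabelling the points.*

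*Proof.* Fix $\epsilon$ as in lemma 9, and let $T$ be the ranked tree supplied by theorem 12. Call a data set *special* if its ranked tree is $T$ up to relabelling. The special data sets form a nonempty open set. Let $F$ cut the second longest MST edge of a special data set, and the longest MST edge of any other.

Since $F$ depends only on the ranked tree, it is MST-Coherent and Order-Consistent. It is also invariant under relabelling. By lemma 9(i), a data set consisting of two tight, distant groups is not special, so $F$ is $2$-Rich. For Consistency, let $x'$ be an $F(x)$-transformation of $x$.

Suppose $x$ is not special. Then $\mathrm{SL}(x')=\mathrm{SL}(x)=F(x)$, because SL is Consistent. If $x'$ were special, lemmas 9(i) and 6 would show that $x$ has the same distances as $x'$, and so is special. Hence $x'$ is not special, and $F(x')=F(x)$.

Suppose $x$ is special, so that $F(x)=\Gamma^*$. By lemma 9(ii), either $x'$ has the same distances as $x$, or $\mathrm{SL}(x')=\Gamma^*$. In the latter case $\mathrm{SL}(x')$ has a singleton cluster, so $x'$ is not special. In both cases $F(x')=\Gamma^*$. □

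## 4 Conclusions & future directions

We have determined when the characterization of [ZB09] holds inside a fixed Euclidean space. From the plane upward, it holds for three or more clusters, because a spare cluster can probe the other two. For two clusters it fails in every dimension, because a ranked tree can force the data into an interlocked position. One additional dimension lets the clusters slide apart and restores the theorem.

Our construction uses compactness, and gives no explicit bound on the number of points. Let $n(D)$ be the least $n$ for which uniqueness fails in $\mathbb R^D$ with $k=2$. For $D\geq2$, theorems 3 and 13 show that $D<n(D)<\infty$. Its order of growth is open. It would also be interesting to know which other characterizations of clustering functions survive restriction to a fixed dimension.

### References

[BDL+15] C. Bowen, S. Durocher, M. Löffler, A. Rounds, A. Schulz and C. D. Tóth. Realization of simply connected polygonal linkages and recognition of unit disk contact trees. *Graph Drawing*, 2015.

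[CM10] G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR* 11, 2010.

[Con82] R. Connelly. Rigidity and energy. *Inventiones Mathematicae* 66, 1982.

[EW96] P. Eades and S. Whitesides. The realization problem for Euclidean minimum spanning trees is NP-hard. *Algorithmica* 16, 1996.

[GR69] J. C. Gower and G. J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics* 18, 1969.

[KK22] M. A. Kłopotek and R. A. Kłopotek. Towards continuous consistency axiom. arXiv:2202.06015, 2022.

[Kle03] J. Kleinberg. An impossibility theorem for clustering. *Advances in Neural Information Processing Systems* 15, 2003.

[KT59] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14, 1959.

[KvL14] M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

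[ZB09] R. Bosagh Zadeh and S. Ben-David. A uniqueness theorem for clustering. *UAI*, 2009. arXiv:1205.2600.

[ZC12] R. Bosagh Zadeh and G. Carlsson. Characterizing properties for Q-clustering. arXiv:1210.5664, 2012.
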